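# Subspace Detours by Mass Exchange: A Direct Proof of the Monge-Knothe Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal transport (OT) map between the projections of two measures on a subspace can be extended to the whole space in many ways. Muzellec and Cuturi showed that the cheapest extension is a block version of the Knothe-Rosenblatt transport, and that it is the $L^2$ limit of OT maps whose cost gives a vanishing weight to the orthogonal directions. We give a more elementary proof of this result. A single exchange of mass between the points $x$ and $x+h$ shows that the weighted OT maps form a Cauchy family, and their limit is then read off from one pointwise inequality. The argument uses no compactness, no weak convergence of plans and no measurable selection, and it gives convergence for every target with a finite second moment. We also derive the Gaussian formulas of Muzellec and Cuturi in a few lines, and remove the compact support assumption from their discrete limit theorem, as they conjectured.

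## 1 Introduction

Transporting a measure $\mu$ onto a measure $\nu$ in $\mathbb R^d$ is easier after projecting both on a subspace $E$. To recover a transport in $\mathbb R^d$, Muzellec and Cuturi [10] consider the plans whose projection on $E$ is optimal. Their central result [10, Propositions 1 and 2] concerns the *Monge-Knothe* (MK) map, which transports optimally on $E$ and then optimally between the fibers above $E$. This map is the cheapest of those plans. It is also the $L^2(\mu)$ limit, as $\varepsilon\to0$, of the optimal maps $T_\varepsilon$ for the cost
$$c_\varepsilon(x,y)=\|x_E-y_E\|^2+\varepsilon\|x_\perp-y_\perp\|^2 .$$

**Proofs by Compactness.** The proof in [10] adapts that of Carlier, Galichon and Santambrogio [5] for the Knothe-Rosenblatt map. Hosseini, Hsu and Taghvaei [7] give a related argument in function spaces, and finer results are known for smooth densities on the torus [3] and for Gaussians [2]. Written in full, the compactness proof has four parts:

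1. The optimal maps between fibers are assembled into one measurable competitor. This requires measurable selection, which the survey [1, Section 2.4] singles out as the main technical step in constructing the map.
2. Prokhorov's theorem provides a weak limit of the optimal plans, and two inequalities with unbounded costs are passed to that limit.
3. The unknown limit plan is disintegrated and compared with the competitor on each fiber.
4. Weak convergence of plans is upgraded to strong convergence of maps, through Young measures [5] or a separate lemma [7, Lemma 2.8].

**Our Approach.** We prove strong convergence first, without knowing the limit, from a short exchange inequality (Lemma 1). Parts 2 and 4 then disappear. Almost everywhere convergence, unlike weak convergence, can be restricted to fibers, so the limit inherits its optimality on fibers directly from $T_\varepsilon$. This replaces part 3. No competitor is needed, and the MK map is measurable because it is a limit of measurable maps, which removes part 1. The only result from OT theory in this proof is Brenier's theorem, which is already needed to define the maps.

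Several ingredients have precedents. The role of the invertibility of the projected map was identified in [5], and our last step uses the cost comparison of [5, 10]. The monotonicity in (3) below is the usual one for penalty methods. The exchange of mass is one step of the Metropolis algorithm [9]. Bounds on the distance to an optimal map in terms of excess cost go back at least to [6, 8]; see also [13]. The closest to Lemma 1 that we know is Ruan's [11, Theorem 1], which has a similar form and is proved through convex potentials and the oscillation of their subgradients. What we add is a direct proof of such a bound, one direction at a time, and its use as a Cauchy criterion that survives the degeneration of the cost.

**Paper Structure.** Section 2 collects the background. Section 3 contains the main theorem and its complete proof, followed by two complements on singular and empirical measures. Section 4 treats Gaussians. The proof for empirical measures, on which nothing else depends, is in the supplementary material.

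**Notations.** The subspace $E$ has dimension $1\le k<d$. We write $x=(x_E,x_\perp)\in E\oplus E^\perp$ and $P_\varepsilon x=(x_E,\varepsilon x_\perp)$. Throughout, $\mu,\nu$ belong to $\mathcal P_2(\mathbb R^d)$, the set of probability measures with finite second moment, and $M=\int\|y\|^2d\nu$. The projections of $\mu$ on $E$ and of a plan $\gamma$ on $E\times E$ are $\mu_E$ and $\gamma_E$. Push-forward is denoted by $\sharp$, weak convergence by $\rightharpoonup$, and "a.c." means absolutely continuous.

## 2 Optimal Transport: Monotonicity, Conditioning and Weighted Costs

**Plans and Monge Maps.** Let $\Pi(\alpha,\beta)$ be the set of couplings, or plans, of $\alpha,\beta\in\mathcal P_2(\mathbb R^m)$. A plan is *optimal* if it minimizes $\mathbb E\|X-Y\|^2$. A *transport map* is a Borel map with $T_\sharp\alpha=\beta$, and we identify it with the plan $(\mathrm{Id},T)_\sharp\alpha$. A subset of $\mathbb R^m\times\mathbb R^m$ is *cyclically monotone* if any finitely many of its points $(x^i,y^i)$ satisfy
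$$\sum_{i=1}^N\langle x^{i+1}-x^i,y^i\rangle\le0,\qquad x^{N+1}=x^1 .$$
This property passes to the closure of the set.

**Brenier's theorem** ([4]; [12, Theorems 5.10 and 9.4]). *A plan in $\Pi(\alpha,\beta)$ is optimal if and only if it is concentrated on a cyclically monotone set. If $\alpha$ is a.c., the optimal plan is unique and is given by a transport map, called the Monge map.*

**Conditioning on a Subspace.** For $X\sim\mu$, let $\mu_u$ be the law of $X_\perp$ given $X_E=u$, and define $\nu_u$ likewise. Almost all of these laws have finite second moments. If $\mu$ is a.c., so are $\mu_E$ and almost every $\mu_u$.

Let $S$ be a Monge map from $\mu_E$ to $\nu_E$. We call it *invertible* if $S'\circ S=\mathrm{Id}$ holds $\mu_E$-a.e. for some Borel map $S'$. This is the case when $\nu_E$ is a.c., by Brenier's theorem applied to the reversed plan. If $S$ is invertible, $X\sim\mu$, $Y\sim\nu$ and $Y_E=S(X_E)$, then each of $X_E$ and $Y_E$ is almost surely a function of the other. Conditioning on either one is the same, so
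$$\operatorname{Law}(Y_\perp\mid X_E=u)=\nu_{S(u)}\quad\text{for }\mu_E\text{-a.e. }u.\tag{1}$$

**Weighted Costs as Correlations.** For $(X,Y)\sim\gamma\in\Pi(\mu,\nu)$, put
$$a(\gamma)=\mathbb E\langle X_E,Y_E\rangle,\qquad b(\gamma)=\mathbb E\langle X_\perp,Y_\perp\rangle,\qquad J_\varepsilon(\gamma)=a(\gamma)+\varepsilon b(\gamma)=\mathbb E\langle P_\varepsilon X,Y\rangle .$$
By Cauchy-Schwarz, $b$ is bounded on $\Pi(\mu,\nu)$. Expanding the squares shows that minimizing $\int c_\varepsilon\,d\gamma$ is the same as maximizing $J_\varepsilon$. For $\varepsilon>0$ the matrix $P_\varepsilon$ is symmetric and invertible. Hence, when $\mu$ is a.c., $J_\varepsilon$ has a unique maximizer $T_\varepsilon$ among all plans, and $P_\varepsilon T_\varepsilon$ is the Monge map from $\mu$ to $(P_\varepsilon)_\sharp\nu$.

## 3 From Weighted Transport to Subspace Detours

The following definitions are those of [10]. In both, $S$ is a Monge map from $\mu_E$ to $\nu_E$.

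**Definition 1** (Subspace-Optimal Plans). $\Pi_E(\mu,\nu)$ is the set of plans in $\Pi(\mu,\nu)$ under which $Y_E=S(X_E)$ almost surely.

**Definition 2** (Monge-Knothe Map). Let $\mu$ be a.c. A Monge-Knothe map is a Borel map $T_{\rm MK}(u,w)=(S(u),\hat T(u;w))$ such that, for $\mu_E$-a.e. $u$, $\hat T(u;\cdot)$ is the Monge map from $\mu_u$ to $\nu_{S(u)}$.

Two such maps agree $\mu$-a.e. by Fubini's theorem. We do not assume that one exists.

**Theorem 1.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, with $\mu$ a.c.*

*(i) As $\varepsilon\to0$, $T_\varepsilon$ converges in $L^2(\mu)$ to a transport map $T_0$ from $\mu$ to $\nu$.*

*(ii) $T_0$ belongs to $\Pi_E(\mu,\nu)$. If $\nu_E$ is a.c., and in particular if $\nu$ is, then $T_0=T_{\rm MK}$.*

*(iii) $T_0$ minimizes $\mathbb E\|X-Y\|^2$ over $\Pi_E(\mu,\nu)$.*

**Exchanging Mass.** If two transport maps disagree, their mixture can be improved: push by $+h$ the mass whose destination lies further in the direction $P_\varepsilon h$, and push the rest by $-h$. For small $h$, almost all these moves can be made without changing $\mu$. The fraction that cannot is
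$$\tau(h)=1-\int\min\{\rho(x),\rho(x+h)\}\,dx=\tfrac12\|\rho(\cdot+h)-\rho\|_{L^1},$$
where $\rho$ is the density of $\mu$. Translations are continuous in $L^1$, so $\tau(h)\to0$ as $h\to0$.

**Lemma 1** (Exchange Inequality). *Let $T$ be a transport map from $\mu$ to $\nu$, let $\varepsilon>0$ and $h\in\mathbb R^d$, and put $v=P_\varepsilon h$. Then*
$$\int|\langle v,T_\varepsilon-T\rangle|\,d\mu\le J_\varepsilon(T_\varepsilon)-J_\varepsilon(T)+2\|v\|\sqrt{M\tau(h)} .\tag{2}$$

*Proof.* Draw $X\sim\mu$ and an independent fair sign $s$. Label the two points $T_\varepsilon(X),T(X)$ as $Y^+,Y^-$ so that $\langle v,Y^+\rangle\ge\langle v,Y^-\rangle$, keeping the given order in case of a tie. Set $Y=Y^s$. Given $X$, this picks each of the two points with probability $1/2$. Therefore $Y\sim\nu$, and
$$\mathbb E\langle P_\varepsilon X,Y\rangle=\tfrac12\big(J_\varepsilon(T_\varepsilon)+J_\varepsilon(T)\big),\qquad \mathbb E[s\langle v,Y\rangle]=\tfrac12\int|\langle v,T_\varepsilon-T\rangle|\,d\mu .$$

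Given $(X,s)$, set $X'=X+sh$ with probability $\min\{1,\rho(X+sh)/\rho(X)\}$. Otherwise set $X'=X$, and call this event $R$. The mass leaving $x$ and the mass arriving at $x$ both have density
$$\tfrac12\min\{\rho(x),\rho(x+h)\}+\tfrac12\min\{\rho(x),\rho(x-h)\}.$$
Thus $X'\sim\mu$ and $\mathbb P(R)=\tau(h)$. Since $(X',Y)$ couples $\mu$ and $\nu$,
$$J_\varepsilon(T_\varepsilon)\ge\mathbb E\langle P_\varepsilon X',Y\rangle=\mathbb E\langle P_\varepsilon X,Y\rangle+\mathbb E[s\langle v,Y\rangle]-\mathbb E[\mathbf 1_R\,s\langle v,Y\rangle].$$
The last expectation is at most $\|v\|\sqrt{M\tau(h)}$ by Cauchy-Schwarz. Rearranging gives (2). ∎

*Proof of Theorem 1.* **(i)** Write $b_\varepsilon=b(T_\varepsilon)$ and let $0<\delta<\varepsilon\le1$. We have $J_\varepsilon=J_\delta+(\varepsilon-\delta)b$, so the optimality of $T_\varepsilon$ and of $T_\delta$ gives
$$0\le J_\varepsilon(T_\varepsilon)-J_\varepsilon(T_\delta)\le(\varepsilon-\delta)(b_\varepsilon-b_\delta).\tag{3}$$
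Hence $b_\varepsilon$ is monotone in $\varepsilon$. Being bounded, it converges as $\varepsilon\to0$.

Let $e$ be a unit vector in $E$ or in $E^\perp$, so that $P_\varepsilon e=\lambda e$ with $\lambda\ge\varepsilon$. Apply Lemma 1 with $T=T_\delta$ and $h=te$, where $t>0$. Dividing by $\lambda t$ and using (3),
$$\int|\langle e,T_\varepsilon-T_\delta\rangle|\,d\mu\le\frac{b_\varepsilon-b_\delta}{t}+2\sqrt{M\tau(te)} .\tag{4}$$
Letting $\varepsilon,\delta\to0$ and then $t\to0$ shows that $(T_\varepsilon)$ is Cauchy in $L^1(\mu)$. Its limit $T_0$ has law $\nu$ under $\mu$, as every $T_\varepsilon$ does. The functions $\|T_\varepsilon\|^2$ are integrable and identically distributed, hence uniformly integrable, so the convergence also holds in $L^2(\mu)$.

**(ii)** Choose $\varepsilon_n\to0$ and a Borel set $\Omega$ with $\mu(\Omega)=1$ on which $T_{\varepsilon_n}\to T_0$ pointwise and every $P_{\varepsilon_n}T_{\varepsilon_n}$ has a cyclically monotone graph. For $x^1,\dots,x^N\in\Omega$, with $x^{N+1}=x^1$, we then have
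$$\sum_i\big\langle x^{i+1}_E-x^i_E,\,T_{\varepsilon_n}(x^i)_E\big\rangle+\varepsilon_n\sum_i\big\langle x^{i+1}_\perp-x^i_\perp,\,T_{\varepsilon_n}(x^i)_\perp\big\rangle\le0.\tag{5}$$

Letting $n\to\infty$ shows that $\{(x_E,T_0(x)_E):x\in\Omega\}$ is cyclically monotone. For $X\sim\mu$, the pair $(X_E,T_0(X)_E)$ is thus the optimal coupling of $\mu_E$ and $\nu_E$. This means that $T_0(X)_E=S(X_E)$ almost surely, so $T_0\in\Pi_E(\mu,\nu)$.

Next take all the $x^i$ in one fiber $\{x_E=u\}$, so that the first sum in (5) vanishes. Dividing by $\varepsilon_n$ and letting $n\to\infty$ shows that $w\mapsto T_0(u,w)_\perp$ has a cyclically monotone graph over $\{w:(u,w)\in\Omega\}$. For a.e. $u$ this set has full $\mu_u$-measure, so $T_0(u,\cdot)_\perp$ is the Monge map from $\mu_u$ to its image measure. That image is the law of $T_0(X)_\perp$ given $X_E=u$. If $\nu_E$ is a.c., it equals $\nu_{S(u)}$ by (1), and so $T_0=T_{\rm MK}$.

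**(iii)** Let $\gamma\in\Pi_E(\mu,\nu)$. Since $\gamma_E$ is optimal, $a(\gamma)\ge a(T_\varepsilon)$. Together with $J_\varepsilon(\gamma)\le J_\varepsilon(T_\varepsilon)$, this gives $b(\gamma)\le b(T_\varepsilon)$, and hence $b(\gamma)\le b(T_0)$ by (i). Also $a(\gamma)=a(T_0)$ by (ii). Therefore $J_1(\gamma)\le J_1(T_0)$. ∎

**Singular Measures.** The minimality statement [10, Proposition 1] is also formulated without densities. In that setting $\pi_{\rm MK}$ is the plan that draws $u\sim\mu_E$, sets $(X_E,Y_E)=(u,S(u))$, and draws $(X_\perp,Y_\perp)$ from a given measurable family of optimal couplings of $\mu_u$ and $\nu_{S(u)}$. For completeness we recall the short argument of [10], with a hypothesis that is not stated there.

**Proposition 1.** *If $S$ is invertible, $\pi_{\rm MK}$ minimizes $\mathbb E\|X-Y\|^2$ over $\Pi_E(\mu,\nu)$.*

*Proof.* The term $\mathbb E\|X_E-Y_E\|^2$ is constant on $\Pi_E(\mu,\nu)$. Under any plan in this set, the law of $(X_\perp,Y_\perp)$ given $X_E=u$ couples $\mu_u$ and $\nu_{S(u)}$, by (1). The plan $\pi_{\rm MK}$ uses a cheapest such coupling for a.e. $u$. ∎

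The hypothesis cannot be dropped, as a discrete version of an example in [5] shows. Let $E$ be the first axis of $\mathbb R^2$, let $\mu$ be uniform on $\{\pm(1,1)\}$, and let $\nu$ be uniform on $\{\pm(0,1)\}$. Then $S=0$ and every plan belongs to $\Pi_E(\mu,\nu)$. The plan $\pi_{\rm MK}=\mu\otimes\nu$ costs $3$, while the horizontal matching costs $1$.

**Empirical Measures.** The second construction of [10] couples the fibers independently.

**Definition 3** (Monge-Independent Plan). $\pi_{\rm MI}$ is the plan that draws $u\sim\mu_E$, sets $(X_E,Y_E)=(u,S(u))$, and draws $(X_\perp,Y_\perp)\sim\mu_u\otimes\nu_{S(u)}$.

The next result is stated in [10, Proposition 3] for compactly supported a.c. measures, with the conjecture that compactness can be relaxed.

**Proposition 2.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ have a.c. projections on $E$. Let $\mu_n,\nu_n$ be the empirical measures of the first $n$ terms of two independent i.i.d. sequences with laws $\mu$ and $\nu$, and let $\pi_n\in\Pi_E(\mu_n,\nu_n)$. Then $\pi_n\rightharpoonup\pi_{\rm MI}$ almost surely.*

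The proof is given in the supplementary material.

## 4 Closed Forms for Gaussian Detours by Regression

Let $\mu=\mathcal N(0,\mathbf A)$ and $\nu=\mathcal N(0,\mathbf B)$. When $\mathbf A$ is invertible, the matrix
$$\mathbf T^{\mathbf{AB}}=\mathbf A^{-1/2}(\mathbf A^{1/2}\mathbf B\mathbf A^{1/2})^{1/2}\mathbf A^{-1/2}$$
is symmetric positive semidefinite and pushes $\mu$ to $\nu$, so it is the Monge map. In an orthonormal basis adapted to $E\oplus E^\perp$, write
$$\mathbf A=\begin{pmatrix}\mathbf A_E&\mathbf A_{EE^\perp}\\ \mathbf A_{EE^\perp}^\top&\mathbf A_{E^\perp}\end{pmatrix},\qquad \mathbf K_A=\mathbf A_{EE^\perp}^\top\mathbf A_E^{-1},\qquad \mathbf A/\mathbf A_E=\mathbf A_{E^\perp}-\mathbf K_A\mathbf A_{EE^\perp},$$
and likewise for $\mathbf B$. Both formulas of [10, Propositions 4 and 6] follow from ordinary Gaussian regression.

**Proposition 3** (MI and MK Transports for Gaussians). *Let $\mathbf A_E$ and $\mathbf B_E$ be invertible, and put $\mathbf S=\mathbf T^{\mathbf A_E\mathbf B_E}$. Then*
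$$\pi_{\rm MI}=\mathcal N\left(0,\begin{pmatrix}\mathbf A&\mathbf C\\ \mathbf C^\top&\mathbf B\end{pmatrix}\right),\qquad \mathbf C=\begin{pmatrix}\mathbf I\\ \mathbf K_A\end{pmatrix}\mathbf A_E\,\mathbf S\begin{pmatrix}\mathbf I&\mathbf K_B^\top\end{pmatrix}.$$
*If moreover $\mathbf A$ is invertible and $\mathbf R=\mathbf T^{(\mathbf A/\mathbf A_E)(\mathbf B/\mathbf B_E)}$, then*
$$T_{\rm MK}=\begin{pmatrix}\mathbf S&0\\ \mathbf K_B\mathbf S-\mathbf R\mathbf K_A&\mathbf R\end{pmatrix}.$$

*Proof.* The conditional laws are $\mu_u=\mathcal N(\mathbf K_Au,\mathbf A/\mathbf A_E)$ and $\nu_{\mathbf Su}=\mathcal N(\mathbf K_B\mathbf Su,\mathbf B/\mathbf B_E)$. Take independent centered Gaussian vectors $U,\xi,\eta$ with covariances $\mathbf A_E$, $\mathbf A/\mathbf A_E$, $\mathbf B/\mathbf B_E$. By Definition 3, $\pi_{\rm MI}$ is the joint law of
$$X=(U,\ \mathbf K_AU+\xi),\qquad Y=(\mathbf SU,\ \mathbf K_B\mathbf SU+\eta).$$
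This pair is Gaussian. Only $U$ contributes to $\mathbb E[XY^\top]$, which therefore equals $\mathbf C$. Finally, the Monge map from $\mu_u$ to $\nu_{\mathbf Su}$ is $w\mapsto\mathbf K_B\mathbf Su+\mathbf R(w-\mathbf K_Au)$, which gives $T_{\rm MK}$. ∎

Since $\mathbf S\mathbf A_E\mathbf S=\mathbf B_E$, we have $\mathbf K_B\mathbf S=\mathbf B_{EE^\perp}^\top\mathbf S^{-1}\mathbf A_E^{-1}$. This puts the lower left block in the form given in [10].

**Conclusion and Future Work.** The existence of the Monge-Knothe map, its minimality, and the convergence of weighted OT maps to it all follow from one exchange inequality and the convergence of a bounded monotone function. Two questions are left open. Letting $\delta\to0$ in (4) bounds the $L^1$ error by the scalar $b(T_\varepsilon)-b(T_0)$, but we prove no rate for that scalar. Also, like [10], we treat two blocks of coordinates. We do not know an equally direct argument for the $d$ separate scales considered in [5].

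## 5 Supplementary Material

### 5.1 Proof of Proposition 2

We use the stability of optimal plans [12, Theorem 5.20]: if $\alpha_n\rightharpoonup\alpha$ and $\beta_n\rightharpoonup\beta$, then any sequence of optimal plans of finite cost between $\alpha_n$ and $\beta_n$ has a subsequence converging weakly to a cyclically monotone plan in $\Pi(\alpha,\beta)$.

*Proof.* Let $X_i,Y_j$ be the samples and $U_i,V_j$ their projections on $E$. The projections have a joint density, so they are almost surely distinct. The sums $\sum_{i\le n}\langle U_i,V_{\sigma(i)}\rangle$ for different permutations $\sigma$ are different polynomials in the projections, so their values are almost surely distinct too. The optimal permutation $\sigma_n$ is therefore unique and depends only on the projections, and
$$\pi_n=\frac1n\sum_{i=1}^n\delta_{(X_i,Y_{\sigma_n(i)})}.$$
Almost surely, the empirical measures converge weakly to $\mu$ and $\nu$. Stability and Brenier's theorem then give
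$$(\pi_n)_E\rightharpoonup\theta:=(\mathrm{Id},S)_\sharp\mu_E .\tag{6}$$

Fix continuous $f,g:\mathbb R^d\to[-1,1]$, and write $(f\otimes g)(x,y)=f(x)g(y)$. Put
$$\bar f(u)=\int f(u,w)\,d\mu_u(w),\qquad \bar g(u)=\int g(u,w)\,d\nu_u(w).$$
Conditionally on all the projections, the $n$ variables $f(X_i)g(Y_{\sigma_n(i)})$ are independent, lie in $[-1,1]$, and have means $\bar f(U_i)\bar g(V_{\sigma_n(i)})$. By Hoeffding's inequality,
$$\mathbb P\left(\Big|\int f\otimes g\,d\pi_n-\int\bar f\otimes\bar g\,d(\pi_n)_E\Big|>t\right)\le2e^{-nt^2/2}\qquad(t>0).$$
By Borel-Cantelli, this difference tends to $0$ almost surely.

The functions $\bar f,\bar g$ need not be continuous. Given a rational $r>0$, choose continuous $F,G:E\to[-1,1]$ with $\|\bar f-F\|_{L^1(\mu_E)}+\|\bar g-G\|_{L^1(\nu_E)}<r$. Then $\int|\bar f\otimes\bar g-F\otimes G|\,d\theta<r$. By the strong law of large numbers, almost surely for all large $n$,
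$$\int|\bar f\otimes\bar g-F\otimes G|\,d(\pi_n)_E\le\frac1n\sum_{i=1}^n|\bar f-F|(U_i)+\frac1n\sum_{j=1}^n|\bar g-G|(V_j)<r .$$
Applying (6) to $F\otimes G$ and letting $r\to0$, we obtain almost surely
$$\int f\otimes g\,d\pi_n\longrightarrow\int\bar f\otimes\bar g\,d\theta=\int f\otimes g\,d\pi_{\rm MI}.$$

This holds simultaneously for all $f,g$ in a countable dense subset of the unit ball of $C_0(\mathbb R^d)$. Their products span a dense subspace of $C_0(\mathbb R^d\times\mathbb R^d)$, so $\pi_n\to\pi_{\rm MI}$ vaguely. All these measures are probability measures, so the convergence is weak. ∎
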